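# On the limits of design invariance for rank-one martingale posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In predictive Bayesian regression, imputed covariates come from a design distribution chosen by the user. Sun and Fong (2026) gave a score update whose posterior mean and covariance do not depend on this choice. We determine when the entire posterior can be freed from it, within a class of rank-one recursions that contains their update. To first order, such a recursion is described by an innovation $\psi$ and an information weight $\tau$. Under mild regularity conditions, some possibly randomized recursion of this first-order form is exactly design invariant if and only if $E\exp(\lambda\psi-\lambda^2\tau/2)\le1$ for all $\lambda$. For the score and the Fisher information, the condition fails in logistic, Poisson and Gamma regression. For skewed scores in fixed dimension, no correction with bounded fourth moments that keeps the first-order form brings the dependence on the design below order $n^{-1/2}$. The obstruction disappears if the weight is one third of the squared score plus two thirds of the Fisher information. With a randomized correction, this weight gives an exactly design invariant update whenever the Fisher information and the kurtosis of the score are finite and continuous.

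## 1 Introduction

### 1.1 Design invariance for martingale posteriors

A martingale posterior is the law of the limit of an estimate that is updated along a sequence of imputed observations (Fong et al., 2023). Parametric versions impute from a plug-in model and move the estimate along the score (Holmes and Walker, 2023; Fong and Yiu, 2026). In regression, covariates must be imputed too, and the result can depend on the distribution used to generate them. A scheme without this dependence is called *design invariant*.

Sun and Fong (2026) introduced this notion and showed that Bayesian predictives have it. For plug-in predictives they constructed an update that is *weakly* design invariant, meaning that the first two posterior moments are free of the design. They asked how much weaker this is, and offered asymptotic normality and simulations as evidence that little is lost. Agnoletto et al. (2026) obtain weak invariance for recursive least squares with general errors. They obtain full invariance for Gaussian errors, where their scheme is conjugate Bayes. To our knowledge, it has not been determined whether a score update for a non-Gaussian model can be corrected to make it fully invariant.

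In this paper, we settle the question for rank-one recursions of a mean and a covariance matrix. Theorem 1 gives a necessary and sufficient condition for a regular first-order form to admit an exactly invariant version. The form used by Sun and Fong satisfies it in their Student-$t$ example, and violates it in their Gamma and logistic examples. For skewed scores, Theorem 2 turns the failure into an $n^{-1/2}$ lower bound, in fixed dimension and under a fourth moment condition. Theorem 3 shows that a change of information weight and a randomized correction give exact invariance for every model with finite and continuous information and score kurtosis.

The condition in Theorem 1 is the *canonical assumption* of self-normalized processes (de la Peña et al., 2004), which is normally used to derive tail bounds. The inequality behind our weights is due to Delyon (2009). We also use the characteristic function method for martingale central limit theorems (Hall and Heyde, 1980). Our contributions are the equivalence with design invariance, the lower bounds, and a correction that turns the canonical inequality into an identity at vanishing cost.

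### 1.2 Setup

The model is $Y\mid X=x\sim P_Y(\cdot\mid t)$, where $t=\beta^\top x$ and $\beta\in\mathbb R^p$. The score $r=\partial_t\log p_Y(Y\mid t)$ has mean zero, variance $w(t)\in(0,\infty)$ and kurtosis $k(t)=E(r^4)/w(t)^2$. A *design* is a law $P$ on $\mathbb R^p$ for which $E_P(XX^\top)$ is finite and positive definite.

A *state* is a pair $(\beta,\Sigma)$ with $\Sigma$ positive definite. We allow updates to depend on a frozen vector $b\in\mathbb R^p$, in practice the initial estimate, and write
$$
\zeta=(b,\beta,x),\qquad v=x^\top\Sigma x .
$$
Given $x\neq0$, draw $Y\sim P_Y(\cdot\mid\beta^\top x)$ and independent uniform variables $U=(U_1,U_2,U_3)$. A *rule* is a measurable map $(\zeta,\Sigma,Y,U)\mapsto(Z,T)$ satisfying
$$
0\le T<1/v,\qquad E(Z)=0,\qquad E(Z^2)=E(T). \tag{1}
$$
It moves the state to
$$
\beta'=\beta+Z\,\Sigma x,\qquad \Sigma'=\Sigma-T\,\Sigma xx^\top\Sigma . \tag{2}
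$$
If $x=0$, the state is unchanged. The bound on $T$ keeps $\Sigma'$ positive definite, and the two moment identities are those underlying weak design invariance.

Predictive resampling iterates (2) from a state $(\beta_n,\Sigma_n)$, with $X_{n+1},X_{n+2},\ldots$ drawn independently from $P$. Then $\beta_i$ is a martingale with $E\|\beta_i-\beta_n\|^2\le\operatorname{tr}\Sigma_n$. The law of its limit $\beta_\infty$ is the *posterior*. The rule is *design invariant* if, for every $b$ and every starting state, all designs give the same posterior.

In large samples $v$ is of order $1/n$, so we classify rules by their behaviour as $v\to0$. A *profile* is a pair $(\psi,\tau)$ of measurable functions of $(\zeta,Y,U_1)$, with $\tau\ge0$, satisfying the following.

**Assumption 1.** We have $E(\psi)=0$ and $E(\psi^2)=E(\tau)=\sigma^2(\zeta)$, where $\sigma^2$ is continuous and positive. The variables $\psi^2+\tau$ are uniformly integrable as $\zeta$ ranges over any compact set.

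A rule *has profile* $(\psi,\tau)$ if, for every compact $K$,
$$
\lim_{h\to0}\ \sup_{\zeta\in K,\ \Sigma:\,0<v\le h}\big\{E(Z-\psi)^2+E|T-\tau|\big\}=0. \tag{3}
$$

Take $\Sigma$ to be the inverse of the information matrix of Sun and Fong. By the Sherman–Morrison formula, their update is the rule $Z=\psi(1+\tau v)^{-1/2}$, $T=\tau(1+\tau v)^{-1}$, with $b=\beta_n$ and
$$
\psi=\{w(b^\top x)/w(t)\}^{1/2}\,r,\qquad \tau=w(b^\top x). \tag{4}
$$
If $w$ and $k$ are finite and continuous, this rule has profile (4), which we call the *Fisher profile*.

## 2 Obstructions to design invariance

### 2.1 Exponential example

We first examine a case where the posterior is explicit.

**Example 1.** Let $p=1$, let $Y$ be exponential with mean $e^t$, and let $\Sigma_n=1/n$. Under the point mass design at $\kappa\ne0$, the update of Sun and Fong gives
$$
\beta_\infty-\beta_n=\sum_{j\ge1}\frac{\kappa\,\xi_j}{\{n+(j-1)\kappa^2\}^{1/2}(n+j\kappa^2)^{1/2}},
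$$
where the $\xi_j$ are independent centred standard exponentials. The variance is $1/n$ for every $\kappa$. However, $n^{1/2}(\beta_\infty-\beta_n)$ tends to $\pm\xi_1$ as $\kappa\to\pm\infty$. For fixed $\kappa$, the skewness is asymptotic to $\kappa n^{-1/2}$. The design thus controls both the size and the sign of the skewness.

One might hope to remove this effect by a further correction that vanishes with $v$. The next results show that no such correction exists for this model.

### 2.2 Characterization

Design invariance leaves only one candidate for the posterior.

**Proposition 1.** *If a rule has a profile and is design invariant, then its posterior is $\mathcal N(\beta_n,\Sigma_n)$. Moreover, at every state and every $x\neq 0$,*
$$
E\exp(\lambda Z-\lambda^2T/2)=1\qquad(\lambda\in\mathbb R). \tag{5}
$$

Identity (5) holds, for example, when $T$ is a bounded stopping time of a Brownian motion and $Z$ is its position at that time, as in Skorokhod embedding (Obłój, 2004). Only an inequality survives the limit $v\to0$. Our main result is that this inequality is also sufficient.

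**Theorem 1 (Characterization).** *Let $(\psi,\tau)$ satisfy Assumption 1. There is a design invariant rule with profile $(\psi,\tau)$ if and only if*
$$
E\exp(\lambda\psi-\lambda^2\tau/2)\le1 \tag{6}
$$
*for all $\lambda\in\mathbb R$ and all $\zeta$ with $x\ne0$.*

**Corollary 1.** *Let $w$ and $k$ be finite and continuous. There is a design invariant rule with the Fisher profile if and only if the score is strictly sub-Gaussian, that is, $E(e^{\lambda r})\le e^{\lambda^2w(t)/2}$ for all $\lambda$ and $t$.*

This condition forces $E(r^3)=0$ and $k(t)\le3$. Table 1 lists some standard models, with details in Appendix F.

*Table 1: Existence of a design invariant rule with the Fisher profile.*

| Model | $E(r^3)$ | Rule exists |
|---|---|---|
| Gaussian or Laplace errors | $0$ | Yes |
| Student-$t_\nu$ errors | $0$ | If and only if $\nu\ge\sqrt5-2$ |
| Logistic, with mean $\mu$ | $\mu(1-\mu)(1-2\mu)$ | No |
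| Poisson, log link | $e^t$ | No |
| Gamma with shape $\alpha$, log link | $2\alpha$ | No |

The rules in Theorem 1 may have random weights $T$. The weights of Sun and Fong are non-random, which is what allows their matrices to be precomputed. Keeping this feature has an exact price. We measure it by $\operatorname{corr}^2(\psi,r)$, the usual efficiency of $\psi$ as an estimating function. Let $Q_t$ be the quantile function of $r$, and $\Phi$ the standard normal distribution function.

**Corollary 2.** *Suppose that a design invariant rule has profile $(\psi,\tau)$ and that $T$ is a function of $(\zeta,\Sigma)$ alone. Then, for $x\ne0$, $\psi$ is Gaussian and*
$$
\operatorname{corr}^2(\psi,r)\le\frac1{w(t)}\Big\{\int_0^1Q_t(s)\,\Phi^{-1}(s)\,ds\Big\}^2 . \tag{7}
$$
*Some such rule attains equality for all $t$. The bound equals $2/\pi$ for Laplace errors and is at most $2/\pi$ for binary responses.*

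### 2.3 A lower bound on design dependence

We next quantify the failure caused by skewness. The dimension is now fixed, and resampling starts at $(\beta_n,\Sigma_n)$ with $b=\beta_n$.

**Assumption 2.** As $n\to\infty$, $\beta_n\to\beta^*$ and $n\Sigma_n\to J^{-1}$, where $J$ is positive definite.

**Assumption 3.** The rule has a profile for which $\gamma(\zeta)=E(\psi^3-3\psi\tau)$ is finite and continuous. For each compact $K$, $E(Z^4+T^2)$ is bounded over $\zeta\in K$ and $0<v\le1$.

Assumption 2 is the condition that Sun and Fong impose along almost every sequence of real observations.

**Theorem 2 (Lower bound).** *Suppose that Assumptions 2 and 3 hold and that $\gamma(\beta^*,\beta^*,x_0)\neq0$ for some $x_0\ne0$. Then there are two finitely supported designs $P$ and $Q$, not depending on $n$, such that*
$$
\liminf_{n\to\infty}\ n^{1/2}\sup_{z\in\mathbb R}\big|{\Pr}_P(x_0^\top\beta_\infty\le z)-{\Pr}_Q(x_0^\top\beta_\infty\le z)\big|>0 .
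$$

For the Fisher profile, $\gamma(\beta^*,\beta^*,x_0)$ is $E(r^3)$ evaluated at $t=x_0^\top\beta^*$. The theorem therefore covers Poisson and Gamma regression, and logistic regression with $\beta^*\ne0$. It applies to the update of Sun and Fong and to every other rule with the same profile that satisfies the moment bound.

## 3 A design invariant score update

### 3.1 Repair step

We now describe the correction used to prove Theorem 1. Let $\phi_s$ be the $\mathcal N(0,s)$ density and put $S=1/(2v)$. Given a pair $(\psi,\tau)$ with $\tau>0$ and $\psi^2/\tau$ bounded, define
$$
\rho(z)=\frac{E\{\phi_{S-\tau}(z-\psi);\ \tau\le S/2\}}{\phi_S(z)},\qquad m=\max\Big\{1,\sup_z\rho(z)\Big\}.
$$
Appendix C shows that $m$ is finite. The *repaired pair* $(Z,T)$ is generated as follows.

1. If $\tau\le S/2$ and $U_2\le1/m$, set $(Z,T)=(\psi,\tau)$.
2. Otherwise make a *repair*: set $T=S$, and use $U_3$ to draw $Z$ from the density proportional to $\phi_S(z)\{1-\rho(z)/m\}$.

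The second step samples from a residual density, as in a maximal coupling. The function $\phi_S(1-\rho/m)$ integrates to $1-\Pr(\tau\le S/2)/m$, which is the probability of a repair. Hence, for an independent standard normal $G$, the variable $Z+(S-T)^{1/2}G$ has density $\phi_S\rho/m+\phi_S(1-\rho/m)=\phi_S$. That is,
$$
Z+(S-T)^{1/2}G\sim\mathcal N(0,S). \tag{8}
$$
This implies (1) and (5), whatever the original pair. The role of (6) is to make repairs so rare that the profile is preserved.

### 3.2 Recursive update rule

We apply the repair step to
$$
\psi=r,\qquad \tau=\tfrac13r^2+\tfrac23w(t). \tag{9}
$$
Write $r_i$ and $w_i$ for the score and information at step $i$. Unless a repair occurs, the update is
$$
\beta_i=\beta_{i-1}+r_i\,\Sigma_{i-1}X_i,\qquad
\Sigma_i=\Sigma_{i-1}-\frac{r_i^2+2w_i}{3}\,\Sigma_{i-1}X_iX_i^\top\Sigma_{i-1}. \tag{10}
$$

**Theorem 3 (Exact design invariance).** *Let $w$ and $k$ be finite and continuous, and consider the rule obtained by repairing (9).*

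*(a) The rule has profile (9). In every dimension, from every state and under every design, its posterior is exactly $\mathcal N(\beta_n,\Sigma_n)$.*

*(b) Given the state and the covariate, a repair has probability at most $C\{k(t)w(t)v\}^2$, where $C$ is an absolute constant.*

*(c) Let Assumption 2 hold and fix a design. Suppose that the design has compact support, or that $w$ and $k$ are constant and $E\|X\|^4<\infty$. Then, with probability $1-O(n^{-1})$, no repair occurs along the entire infinite trajectory.*

The conditions in (c) are those under which Sun and Fong prove asymptotic normality. Since $\psi=r$, the efficiency in the sense of Corollary 2 is one.

**Remark 1.** The coefficient $1/3$ is determined by the skewness. For $\psi=r$ and $\tau=ar^2+(1-a)w$ with $a\in[0,1]$, we have $\gamma=(1-3a)E(r^3)$. Every other value of $a$ therefore leaves the obstruction of Theorem 2 in place.

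### 3.3 Practical considerations

Repairs can be omitted at a small cost. Consider any almost surely convergent recursion that follows (10) whenever $\tau v\le1/4$. Driven by the same random variables, it agrees with the repaired rule until the first repair. Under the conditions of Theorem 3(c), its posterior is thus within $O(n^{-1})$ of $\mathcal N(\beta_n,\Sigma_n)$ in total variation. For skewed scores, changing the weight alone beats the lower bound for the Fisher profile.

For exact invariance with binary responses, randomization is unavoidable. If $(Z,T)$ takes finitely many values, letting $\lambda\to\pm\infty$ in (5) gives $Z=T=0$ almost surely, which is incompatible with (3).

The matrices in (10) depend on the responses, so they cannot be shared between trajectories. On the other hand, the exact posterior is Gaussian and can be sampled directly. The purpose of Theorem 3 is to show that this law is the exact output of plug-in predictive resampling under every design. By Proposition 1, an invariant non-Gaussian posterior requires leaving the class of rules with a profile, as Bayesian updating does in general. Our lower bounds make no claim outside that class.

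## Summary of Appendix

Appendix A collects lemmas that hold for general rules. Appendices B–E prove Proposition 1 and the three theorems. Appendix F treats the corollaries and Table 1.

## A General lemmas

Let $\mathcal F_i$ be generated by all draws up to step $i$, and let $\iota=\sqrt{-1}$. Fix $u\in\mathbb R^p$ and $R>0$, and put
$$
N=\inf\{i\ge n:\|\beta_i-\beta_n\|>R\},\qquad a_i=u^\top\Sigma_{i-1}X_i,\qquad q=u^\top\Sigma_nu .
$$
Then $\{i\le N\}\in\mathcal F_{i-1}$ and $a_i^2T_i=u^\top(\Sigma_{i-1}-\Sigma_i)u\le q$. Doob's inequality gives
$$
\Pr(N<\infty)\le R^{-2}\operatorname{tr}\Sigma_n. \tag{A.1}
$$

**Lemma A.1.** *Suppose that $E(XX^\top;\|X\|\le L)\succeq c'I$, and that $E(T_i\mid\mathcal F_{i-1},X_i)\ge c$ whenever $i\le N$ and $0<\|X_i\|\le L$, where $c,c'>0$. Then*
$$
E\sum_{n<i\le N}\operatorname{tr}(\Sigma_{i-1}^2)\le\frac{\operatorname{tr}\Sigma_n}{cc'}, \tag{A.2}
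$$
*so $\Sigma_i\to0$ almost surely on $\{N=\infty\}$. If also $\|X\|\le L$ almost surely, then for $\ell\ge n$,*
$$
E\sum_{\ell<i\le N}a_i^2\le c^{-1}E(u^\top\Sigma_\ell u). \tag{A.3}
$$

*Proof.* We have $\operatorname{tr}(\Sigma_{i-1}-\Sigma_i)=T_i\|\Sigma_{i-1}X_i\|^2$. On $\{i\le N\}$, its expectation given $\mathcal F_{i-1}$ is at least $cc'\operatorname{tr}(\Sigma_{i-1}^2)$. Summing gives (A.2). The same argument applied to $a_i^2T_i$ gives (A.3). ∎

Let $\chi(u)=E\exp\{\iota u^\top(\beta_\infty-\beta_n)\}$, and define
$$
f_i=\exp\{\iota u^\top(\beta_i-\beta_n)-u^\top\Sigma_iu/2\},\qquad
\Delta_i=E\big(e^{\iota a_iZ_i+a_i^2T_i/2}\mid\mathcal F_{i-1},X_i\big)-1,
$$
with $\Delta_i=0$ if $X_i=0$. Then $|f_i|\le1$, $f_n=e^{-q/2}$ and $E(f_i-f_{i-1}\mid\mathcal F_{i-1},X_i)=f_{i-1}\Delta_i$. Under the hypotheses of (A.2), $f_i\to\exp\{\iota u^\top(\beta_\infty-\beta_n)\}$ on $\{N=\infty\}$. Therefore, provided that $E\sum_{n<i\le N}|\Delta_i|<\infty$,
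$$
\Big|\chi(u)-e^{-q/2}-E\sum_{n<i\le N}f_{i-1}\Delta_i\Big|\le2R^{-2}\operatorname{tr}\Sigma_n. \tag{A.4}
$$

**Lemma A.2.** *Let $(Z,T)$ satisfy (1), and let $a^2T\le q$. Put $H=Z^2+T$ and $\Delta=E(e^{\iota aZ+a^2T/2})-1$. Then, for a constant $C_q$ that is bounded for bounded $q$,*
$$
|\Delta|\le C_qa^2E\{H\min(|a|H^{1/2},1)\},\qquad
\Big|\Delta+\frac{\iota a^3}6E(Z^3-3ZT)\Big|\le C_qa^4E(H^2).
$$

*Proof.* Put $y=aZ$, $s=a^2T/2$ and $h=y^2+s\le a^2H$. The remainder $d=e^{\iota y+s}-1-\iota y+y^2/2-s$ satisfies
$$
|d|\le C_q\,h\min(h^{1/2},1),\qquad |d+\iota y^3/6-\iota ys|\le C_q\,h^2 .
$$
For $h\le1$ this is Taylor's theorem. For $h>1$ it follows term by term, since $|e^{\iota y+s}|\le e^{q/2}$. Finally, $E(d)=\Delta$ by (1). ∎

**Lemma A.3.** *Suppose that a rule satisfies (8) for some $S=S(\zeta,\Sigma)\ge T$, and that $E(T)$ is bounded away from zero when $\zeta$ and $v$ are bounded. Then its posterior is $\mathcal N(\beta_n,\Sigma_n)$ under every design.*

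*Proof.* Taking characteristic functions in (8) gives $\Delta_i=0$. For any design, $E(XX^\top;\|X\|\le L)$ is positive definite for large $L$. Since $\Sigma_i\preceq\Sigma_n$, Lemma A.1 applies for every $R$. Let $R\to\infty$ in (A.4). ∎

## B Proof of Proposition 1

Let $P_\kappa$ be uniform on $\{\kappa e_1,\ldots,\kappa e_p\}$, where the $e_j$ are the coordinate vectors and $0<\kappa\le1$. Fix $b$, the starting state, $u$ and $R$. For $i\le N$, the argument $\zeta_i=(b,\beta_{i-1},X_i)$ lies in a fixed compact set, while $v_i=O(\kappa^2)$ and $a_i=O(\kappa)$ uniformly. By (3), Lemma A.1 applies for all small $\kappa$, with $c$ independent of $\kappa$.

We have $H\le H_1+H_2$, where $H_1=2(\psi^2+\tau)$ and $H_2=2(Z-\psi)^2+|T-\tau|$. Since $H\le2\max(H_1,H_2)$,
$$
H\min(|a|H^{1/2},1)\le2H_1\min\{|a|(2H_1)^{1/2},1\}+2H_2 .
$$
By Assumption 1 and (3), the expectation of the right side tends to zero uniformly as $\kappa\to0$. Lemma A.2 and (A.3) give $E\sum_{n<i\le N}|\Delta_i|\to0$. Letting $\kappa\to0$ and then $R\to\infty$ in (A.4) shows that the posterior under $P_\kappa$ converges weakly to $\mathcal N(\beta_n,\Sigma_n)$. By design invariance, it equals this law under every design and from every state.

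Now fix a state, and let $g(x)=E(e^{\iota aZ+a^2T/2})$, where $a=u^\top\Sigma x$. The posteriors before and after one step are both Gaussian, so conditioning on that step gives $\int g\,dP=1$ for every design $P$. Applying this to $P_1$ and to $(P_1+\delta_x)/2$ gives $g(x)=1$.

For $x\ne0$, $a$ ranges over $\mathbb R$ as $u$ varies. Hence $Z+(1/v-T)^{1/2}G$ has the characteristic function of $\mathcal N(0,1/v)$. Evaluating its moment generating function gives (5). ∎

## C Proof of Theorem 1

### C.1 Necessity

Fix $\zeta$ with $x\neq0$, take $\Sigma=\varepsilon I$, and let $\varepsilon\to0$. By (3), $(Z,T)\to(\psi,\tau)$ in probability. Fatou's lemma applied to (5) gives (6).

### C.2 The probability of a repair

Consider a pair with $\tau>0$, $E(\tau)<\infty$ and $\psi^2\le2D\tau$ for a constant $D$. Put
$$
g(\lambda)=e^{\lambda\psi-\lambda^2\tau/2},\qquad F(\lambda)=E\{g(\lambda)\},\qquad \omega(S)=E\{\tau\min(\tau/S,1)\}.
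$$
Let $d=\psi^2/(2\tau)\le D$ and $y=(\lambda\tau-\psi)/\tau^{1/2}$. Completing the square gives $g(\lambda)=(2\pi)^{1/2}e^d\phi_1(y)$. Thus, for $0\le j\le4$,
$$
g^{(j)}(\lambda)=(2\pi)^{1/2}e^d\tau^{j/2}\phi_1^{(j)}(y),\qquad |g^{(j)}(\lambda)|\le Ce^D\tau^{j/2}. \tag{C.1}
$$
In particular, $F$ can be differentiated twice under the expectation.

**Lemma C.1.** *The probability $\eta$ of a repair satisfies*
$$
S\eta\le\sup_\lambda\big[S\{F(\lambda)-1\}-F''(\lambda)/2\big]_++Ce^D\omega(S),
$$
*where $C$ is an absolute constant.*

*Proof.* Put $s=\tau/S$. For $s\le1/2$,
$$
\frac{\phi_{S-\tau}(S\lambda-\psi)}{\phi_S(S\lambda)}
=(1-s)^{-1/2}\exp\Big\{\frac{\lambda\psi-\lambda^2\tau/2-sd}{1-s}\Big\}
=(2\pi)^{1/2}e^d\phi_{1-s}(y).
$$
So $\rho$ is continuous and bounded by $2^{1/2}e^D$. It follows that $m$ is finite and can be computed as a supremum over the rationals. The repair step is therefore measurable when $Z$ is drawn by inversion.

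The heat equation gives $\partial_s\phi_{1-s}=-\phi_{1-s}''/2$. Hence, by Taylor's theorem, for $s\le1/2$,
$$
\phi_{1-s}(y)\le\phi_1(y)-\frac s2\phi_1''(y)+Cs\min(s,1).
$$
For large enough $C$, the right side is also non-negative when $s>1/2$. Multiplying by $(2\pi)^{1/2}e^d$, taking expectations and using (C.1), we obtain
$$
\rho(S\lambda)\le F(\lambda)-\frac{F''(\lambda)}{2S}+\frac{Ce^D\omega(S)}S .
$$
The result follows from $\eta\le m-1+\Pr(\tau>S/2)$ and $\Pr(\tau>S/2)\le4\omega(S)/S$. ∎

**Lemma C.2.** *Let $(\psi,\tau)$ be a profile. Apply the repair step to $(\psi,\tau')$, where $\tau'\ge\tau$ may depend on $v$, $\tau'>0$, and $\psi^2/\tau'$ is bounded for each $(\zeta,v)$. The resulting rule has posterior $\mathcal N(\beta_n,\Sigma_n)$ under every design. If $B$ is the event of a repair and $\eta=\Pr(B)$, then*
$$
E|T-\tau|\le E(\tau'-\tau)+S\eta+E(\tau;B),\qquad
E(Z-\psi)^2\le2E|T-\tau|+4E(\psi^2;B). \tag{C.2}
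$$

*Proof.* We have $T\ge\min(\tau,S)$. On a compact set of $\zeta$, uniform integrability provides $M$ with $E\min(\tau,M)\ge\sigma^2/2$. Then $E(T)\ge\min(1,S/M)\sigma^2/2$, so Lemma A.3 applies.

The first bound in (C.2) holds because $T=S$ on $B$ and $T=\tau'$ elsewhere. For the second, $Z=\psi$ outside $B$, so
$$
E(Z^2;B)=E(T)-E(\psi^2;B^c)=E(T-\tau)+E(\psi^2;B).
$$
Now use $(Z-\psi)^2\le2Z^2+2\psi^2$ on $B$. ∎

### C.3 Sufficiency

Assume (6). Fix $\delta\in(0,1]$ and a compact set $K$. Apply the repair step to $(\psi,\tau')$, where
$$
\tau'=\tau+\delta(1+\psi^2).
$$
For this pair we may take $D=1/(2\delta)$, and
$$
F(\lambda)\le e^{-\delta\lambda^2/2},\qquad -F''(0)=E(\tau')-E(\psi^2)=\delta(1+\sigma^2).
$$
By (C.1) with $j=2,3$,
$$
|F''(\lambda)-F''(0)|\le Ce^DE\big\{\tau'\min(|\lambda|\sqrt{\tau'},1)\big\}.
$$
Uniform integrability gives $\lambda_0>0$ such that this is at most $\delta$ for $|\lambda|\le\lambda_0$ and $\zeta\in K$. For these $\lambda$, the expression in square brackets in Lemma C.1 is at most $\delta(2+\sigma^2)/2$. For $|\lambda|>\lambda_0$, it is at most
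$$
-S\big(1-e^{-\delta\lambda_0^2/2}\big)+Ce^DE(\tau'),
$$
which is negative for large $S$, uniformly on $K$. Also $\omega(S)\to0$ uniformly on $K$. Hence
$$
\limsup_{v\to0}\ \sup_{\zeta\in K}S\eta\le C_K\delta,
$$
where $C_K$ does not depend on $\delta$.

In particular, $\eta\to0$, so $E(\psi^2+\tau;B)\to0$ uniformly on $K$. Write $\mathcal E_\delta(\zeta,v)=E(Z-\psi)^2+E|T-\tau|$. After enlarging $C_K$, (C.2) gives
$$
\limsup_{v\to0}\ \sup_{\zeta\in K}\mathcal E_\delta(\zeta,v)\le C_K\delta .
$$

It remains to let $\delta$ decrease slowly with $v$. Let $K_j$ be the closed ball of radius $j$. Choose $\delta_j\in(0,1]$ with $C_{K_j}\delta_j<1/j$. Then choose $h_j$ strictly decreasing to zero such that $\mathcal E_{\delta_j}\le1/j$ for $\zeta\in K_j$ and $v\le h_j$. Use $\delta_j$ when $h_{j+1}<v\le h_j$, and $\delta_1$ when $v>h_1$. This rule satisfies (3), and it is design invariant by Lemma C.2. ∎

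## D Proof of Theorem 2

Write $\sigma_*^2(x)$ and $\gamma_*(x)$ for the values of $\sigma^2$ and $\gamma$ at $(\beta^*,\beta^*,x)$. For a finitely supported design $P$ with no atom at zero, put
$$
M=E_P\{\sigma_*^2(X)XX^\top\},\qquad
\Lambda_P(\theta)=\int_0^\infty E_P\big[\gamma_*(X)\{\theta^\top(J+sM)^{-1}X\}^3\big]\,ds .
$$

### D.1 Expansion of the characteristic function

**Lemma D.1.** *Under Assumptions 2 and 3, for such a design $P$,*
$$
n^{1/2}\big\{\chi(n^{1/2}\theta)-e^{-n\theta^\top\Sigma_n\theta/2}\big\}\to-\frac\iota6\,e^{-\theta^\top J^{-1}\theta/2}\Lambda_P(\theta).
$$
*The left side is bounded uniformly in $n$ for $\theta$ in bounded sets.*

*Proof.* Take $u=n^{1/2}\theta$ and $R=1$. Then $q=O(1)$, $v_i=O(n^{-1})$ and $a_i=O(n^{-1/2})$, uniformly in $i$. For $i\le N$, $\zeta_i$ lies in a fixed compact set. So Lemma A.1 applies for large $n$ with fixed constants, and
$$
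\Gamma_i=E(Z_i^3-3Z_iT_i\mid\mathcal F_{i-1},X_i)
$$
is bounded for $i\le N$. By (A.3), $E\sum_{n<i\le N}|a_i|^j=O(n^{1-j/2})$ for $j=3,4$. Lemma A.2 and (A.4) now give
$$
\chi(u)-e^{-q/2}=-\frac\iota6E\sum_{n<i\le N}f_{i-1}a_i^3\Gamma_i+O(n^{-1}). \tag{D.1}
$$
This proves the boundedness claim. Applied to partial sums, the same estimates and (A.1) give
$$
\sup_{i\ge n}|E(f_i)-e^{-q/2}|=O(n^{-1/2}). \tag{D.2}
$$

We next identify the limits of the coefficients. Fatou's lemma shows that $E(\psi^4+\tau^2)$ obeys the same local bound as $E(Z^4+T^2)$ for $x\neq 0$. Interpolating between these bounds and (3), we obtain $Z-\psi\to0$ in $L^3$ and $T-\tau\to0$ in $L^{3/2}$ as $v\to0$, uniformly on compact sets. Thus $E(Z^3-3ZT)-\gamma\to0$ uniformly on compact sets. Doob's inequality gives $\sup_{i\ge n}\|\beta_i-\beta^*\|\to0$ in probability. Consequently, for each support point $x$, the conditional mean of $T_i$ and the value of $\Gamma_i$ at $X_i=x$ tend to $\sigma_*^2(x)$ and $\gamma_*(x)$. This convergence is in probability and uniform over $n<i\le N$.

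Fix an integer $L$. The Sherman–Morrison formula gives
$$
\Sigma_i^{-1}-\Sigma_{i-1}^{-1}=\frac{T_i}{1-v_iT_i}X_iX_i^\top .
$$
Over the range $n<i\le\min(n+Ln,N)$ we have $E\sum v_i^2T_i^2=O(n^{-1})$, so $\max v_iT_i\to0$ in probability. Over the same range, the martingale with increments
$$
n^{-1}\big\{T_iX_iX_i^\top-E(T_iX_iX_i^\top\mid\mathcal F_{i-1})\big\}
$$
has second moment $O(n^{-1})$. Doob's inequality and (A.1) therefore yield
$$
\max_{0\le j\le Ln}\big\|n\Sigma_{n+j}-(J+jM/n)^{-1}\big\|\to0\quad\text{in probability}. \tag{D.3}
$$

After multiplication by $n^{1/2}$, the first $Ln$ terms of the expected sum in (D.1) equal
$$
\frac1n\sum_{i=n+1}^{n+Ln}E\big[1\{i\le N\}\,f_{i-1}\,(n\theta^\top\Sigma_{i-1}X_i)^3\,\Gamma_i\big].
$$
All factors are bounded on $\{i\le N\}$. With error $o(1)$, we may replace $n\Sigma_{i-1}$ by its approximation in (D.3), replace $\Gamma_i$ by $\gamma_*(X_i)$, and drop the indicator. Since $X_i$ is independent of $f_{i-1}$, (D.2) shows that the limit is $e^{-\theta^\top J^{-1}\theta/2}$ times the integral defining $\Lambda_P(\theta)$, restricted to $[0,L]$.

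By (A.3), the remaining terms contribute at most $CE(u^\top\Sigma_{n+Ln}u)$, with $C$ independent of $L$. By (D.3) and bounded convergence, this tends to $C\theta^\top(J+LM)^{-1}\theta$. Let $L\to\infty$. ∎

### D.2 Choice of designs

Take $Q=P_\kappa$ and $P=(P_\kappa+\delta_{x_0})/2$, with $P_\kappa$ as in Appendix B. For either design, differentiating $(J+sM)^{-1}$ in $s$ gives
$$
\int_0^\infty E\big[\sigma_*^2(X)\{x_0^\top(J+sM)^{-1}X\}^2\big]\,ds=x_0^\top J^{-1}x_0 .
$$
At the atoms $\kappa e_j$, the ratio $|\gamma_*|/\sigma_*^2$ is bounded and $|x_0^\top(J+sM)^{-1}X|\le\kappa\|x_0\|\|J^{-1}\|$. These atoms therefore contribute $O(\kappa)$ to both $\Lambda_P(x_0)$ and $\Lambda_Q(x_0)$.

The component $\delta_{x_0}/2$ of $P$ contributes
$$
\tfrac12\gamma_*(x_0)\int_0^\infty\{x_0^\top(J+sM)^{-1}x_0\}^3\,ds .
$$
This is bounded away from zero, since the integrand is positive and $M$ is bounded for $\kappa\le1$. We can thus fix $\kappa>0$ with $\Lambda_P(x_0)\ne\Lambda_Q(x_0)$.

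Let $h\ge0$ be smooth, non-zero and supported in $[1,2]$. Put $g(z)=\int e^{\iota yz}h(y)\,dy$, which is a Schwartz function, and $W=n^{1/2}x_0^\top(\beta_\infty-\beta_n)$. Lemma D.1 and dominated convergence give
$$
n^{1/2}\{E_Pg(W)-E_Qg(W)\}\to-\frac\iota6\{\Lambda_P(x_0)-\Lambda_Q(x_0)\}\int y^3e^{-y^2x_0^\top J^{-1}x_0/2}h(y)\,dy\ne0 .
$$
Integration by parts bounds $|E_Pg(W)-E_Qg(W)|$ by $\int|g'|$ times the supremum in the theorem. ∎

## E Proof of Theorem 3

Continuity of $w$ and $k$ ensures that (9) satisfies Assumption 1.

*Part (b).* The repair probability is unchanged if $(\psi,\tau,S)$ is replaced by $(\psi/w^{1/2},\tau/w,S/w)$, so assume $w=1$. Then we may take $D=3/2$. Also $E(\tau^2)=(k+8)/9\le k$, so $\omega(S)\le k/S$.

We use the inequality $e^{z-z^2/6}\le1+z+z^2/3$ for real $z$ (Delyon, 2009). It holds because $\log(1+z+z^2/3)-z+z^2/6$ vanishes at zero and has derivative $z^3/\{9(1+z+z^2/3)\}$. Taking $z=\lambda\psi$ and writing $\mu=\min(\lambda^2,1)$, we obtain
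$$
F(\lambda)\le(1+\lambda^2/3)\,e^{-\lambda^2/3}\le1-c\mu^2
$$
for an absolute constant $c>0$.

By (C.1), $F$ is four times differentiable, with $|F''|\le C$ and $|F^{(4)}|\le Ck$. Moreover,
$$
F''(0)=E(\psi^2-\tau)=0,\qquad F'''(0)=E(\psi^3-3\psi\tau)=0 .
$$
Hence $|F''(\lambda)|\le Ck\mu$, and Lemma C.1 gives
$$
S\eta\le\sup_{\mu\ge0}(Ck\mu-cS\mu^2)+Ck/S\le C'k^2/S .
$$
Undoing the scaling and substituting $S=1/(2v)$ proves (b).

*Part (a).* Lemma C.2 with $\tau'=\tau$ identifies the posterior. By (b), $S\eta=O(v)$ uniformly on compact sets. So (3) follows from (C.2) and uniform integrability.

*Part (c).* Take $R=1$. By Assumption 2 and the lower bound on $E(T)$ in the proof of Lemma C.2, (A.2) holds with constants independent of $n$. Under either condition in (c), $k(t)w(t)$ is bounded over the steps $i\le N$, and $E\|X\|^4<\infty$. Also $v_i^2\le\|X_i\|^4\operatorname{tr}(\Sigma_{i-1}^2)$. By (b), (A.1) and (A.2), the probability that a repair ever occurs is at most
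$$
\Pr(N<\infty)+C\,E\|X\|^4\;E\sum_{n<i\le N}\operatorname{tr}(\Sigma_{i-1}^2)=O(\operatorname{tr}\Sigma_n)=O(n^{-1}).\qquad∎
$$

## F Corollaries and examples

### F.1 Proof of Corollary 1

Substitute (4) into (6) and rescale $\lambda$. Every real $t$ equals $\beta^\top x$ for some $\beta$ and some $x\ne0$, so the claim follows from Theorem 1. ∎

### F.2 Proof of Corollary 2

If $T$ is non-random, (5) gives $Z\sim\mathcal N(0,T)$. Letting $v\to0$ gives $\psi\sim\mathcal N(0,\sigma^2)$. Among couplings of two given laws, the covariance is maximized by the quantile coupling. Applying this to $(\psi,r)$ and $(-\psi,r)$ proves (7).

For equality, let $F_t$ be the distribution function of $r$, and put
$$
V=F_t(r-)+U_1\{F_t(r)-F_t(r-)\}.
$$
Then $V$ is uniform and $r=Q_t(V)$ almost surely. Take $\psi=\Phi^{-1}(V)$ and $\tau=1$. The rule $Z=\psi(1+v)^{-1/2}$, $T=(1+v)^{-1}$ has this profile and attains (7). It is design invariant by Lemma A.3 with $S=T$.

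If $r$ takes two values, with probabilities $\Phi(z)$ and $1-\Phi(z)$, the bound equals $\phi_1(z)^2/[\Phi(z)\{1-\Phi(z)\}]$. Comparing the Gaussian measure of a centred square with that of its circumscribed disc gives $\{2\Phi(z)-1\}^2\le1-e^{-z^2}$. The bound is therefore at most $2/\pi$. Equality holds at $z=0$, which is the Laplace case. ∎

### F.3 Verifying Table 1

Expanding $E(e^{\lambda r})\le e^{\lambda^2w/2}$ at $\lambda=0$ gives $E(r^3)=0$ and $k\le3$. This excludes the last three models. The Gaussian case is immediate, and the Laplace case is the inequality $\cosh\lambda\le e^{\lambda^2/2}$.

For Student-$t_\nu$ errors, we may assume unit scale. The score is symmetric and $r^2=(\nu+1)^2\nu^{-1}B(1-B)$, where
$$
B=\frac{(Y-t)^2}{\nu+(Y-t)^2}\sim\operatorname{Beta}(1/2,\nu/2).
$$
The beta integral gives
$$
E\big[\{B(1-B)\}^\ell\big]=(2\ell-1)!!\prod_{j=0}^{\ell-1}c_j,\qquad c_j=\frac{\nu+2j}{(\nu+1+4j)(\nu+3+4j)} .
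$$
For $j\ge1$, the inequality $c_j\le c_0$ is equivalent to $3\nu^2+(4+8j)\nu\ge3$. If $\nu\ge\sqrt5-2$, it holds for every $j\geq1$. All even moments of $r$ are then at most those of $\mathcal N(0,w)$, so $r$ is strictly sub-Gaussian. If $\nu<\sqrt5-2$, then $k=3c_1/c_0>3$, and the condition fails. ∎
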